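# Beams versus Arbitrary Facts in Planning with Sensing: Optimality Results for Stable Belief Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact belief tracking is intractable, so planners with sensing rely on trackers that are sound but incomplete. One of them, beam tracking, keeps tables over small groups of variables. We ask whether another vocabulary of similar size could do better. We consider trackers that reason with an arbitrary collection of *facts* (sets of states) fixed before the execution. A tracker is *stable* if its conclusions survive when the objects are given idle twins whose state is unknown. We show that if a stable tracker uses $O(n^c)$ facts when there are $n$ twins per object, and $c<k+1$, then all its conclusions follow from facts about $k$ objects at a time. In particular, every stable, sound and monotone translation of this size is subsumed by beam tracking over all sets of $2k+r$ objects, where $r$ bounds the number of objects in a step. The proof is an unconditional lower bound that determines, for each fixed query and up to a polylogarithmic factor, how many facts are needed in the presence of twins. For problems with one Boolean variable per object, we prove an analogous result for trackers that maintain linear equations among fixed features, over any field. There the optimal features are the polynomials of bounded degree.

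## 1 Introduction

An agent that plans with sensing must work out what it knows after each action and observation. This can be done in time exponential in a width parameter [Palacios and Geffner, 2009; Albore et al., 2009; Bonet and Geffner, 2012]. For problems of large width, Bonet and Geffner [2013; 2014] introduced *causal belief tracking* (CBT) and its polynomial approximation, *beam tracking*. Both store projections of the belief on small sets of variables, called beams. CBT makes the projections globally consistent, and beam tracking makes them consistent in pairs.

The existing theory gives conditions under which such trackers are complete. It does not say what to store when these conditions fail, which is when an approximation is needed. Projections are only one option. A planner could instead track long clauses, counts, parities, the cells of state abstractions, or learned predicates, and one of these might prove more preconditions and goals at the same cost.

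We show that none of them does, under two assumptions. First, the vocabulary is a collection of sets of states chosen before the execution. Second, the tracker is *stable*: it keeps its conclusions when each object is replaced by $n$ twins of unknown state and the execution uses any one of them. Among stable trackers with $O(n^c)$ facts, $c<k+1$, and a given number of premises per inference, there is a strongest one, and its facts mention $k$ objects each. The comparison holds query by query in every problem, deterministic or not. It follows that every stable monotone translation of polynomial size is subsumed by beam tracking over all beams of some fixed size.

Gaussian elimination escapes this model, since it chooses its equations during the execution. We therefore also consider trackers that may maintain any linear equations among fixed features. With one Boolean variable per object, there is again a strongest stable tracker, and its features are the polynomials of degree at most $k$.

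The results are modelled on the theorem of Chan et al. [2016] that Sherali–Adams relaxations are as strong as general linear programs for constraint satisfaction. Twins are a form of the index gadget of Raz and McKenzie [1999]. The closest technical work lifts resolution width to monotone circuit size [Garg et al., 2020; Lovett et al., 2022; de Rezende et al., 2024], and Nullstellensatz degree to span program size [Pitassi and Robere, 2018]. When no action changes the state, our bound for translations is a variant of the first of these results. In general, however, a tracker must forget the past. Static lifting applied to the unrolled execution misses this, because the unrolled formula can be trivial while the execution defeats every small tracker of the kinds above (Section 9). We know of no earlier optimality theorem for incomplete belief tracking.

Sections 2–4 define the problems and the trackers. Sections 5 and 6 state and prove the result for facts, and Section 7 treats linear features. An extension and three examples follow.

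## 2 Planning with Sensing

### 2.1 Model

A problem $P$ has *objects* $[m]=\{1,\dots,m\}$ and a finite set $V$ of state variables. Each variable $v$ has a finite domain $D_v$ and a possibly empty set $\arg(v)$ of objects, and every object is an argument of some variable. For example, the atom $on(i,j)$ has arguments $\{i,j\}$. A problem given by plain multi-valued variables fits by making each variable its own object.

We write $S$ for the set of states and put
$$\Delta=\max_{i\in[m]}\ \prod_{v:\,i\in\arg(v)}|D_v| .$$
For $I\subseteq[m]$, let $V(I)$ be the set of variables whose arguments all lie in $I$, and let $s_I$ be the restriction of a state $s$ to $V(I)$. A set of states is *$I$-local* if membership depends only on $s_I$. The *projection* $\Pi_I A$ is the least $I$-local set that contains $A$. We identify a table over $V(I)$ with an $I$-local set, so that joins are intersections.

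An action together with the observation that follows it is a *step*. A step $e$ has a scope $\sigma(e)\subseteq[m]$ and is given by an arbitrary relation between the old and new values of the variables in $V(\sigma(e))$. Other variables keep their values. Conditional effects, non-deterministic effects and sensor formulas all define such relations. We write $s\to_e s'$ for a transition and $e(A)$ for the set of successors of the states in $A$.

An *execution* is a sequence of steps $\tau=e_1,\dots,e_T$ with $T\ge1$. The belief after it is $e_T(\cdots e_1(S)\cdots)$. Initial knowledge is supplied by the first steps, as observations.

A *query* is a pair $(\tau,G)$ with $G\subseteq S$. It is *valid* if the belief after $\tau$ is contained in $G$. Belief tracking for planning consists of such queries: $G$ is a precondition or goal literal, or $G=\emptyset$ when asking whether $\tau$ is impossible.

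### 2.2 Twins and Placements

**Definition 1.** The *padded problem* $P^n$ has $n$ twins $(i,1),\dots,(i,n)$ of each object $i$. For each $v\in V$ and each $c\in[n]^{\arg(v)}$, it has a variable $(v,c)$ with domain $D_v$, whose arguments are the twins selected by $c$. It likewise has a copy of each step $e$ for each choice of twins for $\sigma(e)$.

In a domain given by schemas, this amounts to adding objects about which nothing is known. We identify $P^1$ with $P$ and write $Y$ for the set of states of $P^n$.

A *placement* $x\in[n]^m$ selects one twin of each object, and hence one copy of each variable. For $y\in Y$, the state $y_x\in S$ is read off these copies, and $y[x\leftarrow s]$ is the result of overwriting them with $s$. A *partial placement* $a\in[n]^I$ similarly defines a valuation $y_a$ of $V(I)$.

We write $e^x$ and $\tau^x$ for the selected copies of a step and an execution, and put $G^x=\{y:y_x\in G\}$. The query $(\tau^x,G^x)$ is valid if and only if $(\tau,G)$ is. The *density* of a set of states or placements is its probability under the uniform distribution.

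## 3 Belief Tracking with Facts

A *fact* is any set of states. It need not have a short description.

**Definition 2.** A *$q$-ary fact tracker*, for $q\in\{2,3,\dots,\infty\}$, is given by a non-empty family $\mathcal F$ of facts. Its size is $|\mathcal F|$. On an execution it starts from $K_0=\emptyset$. The set $K_t\subseteq\mathcal F$ of facts *known* at time $t$ is the least set closed under two kinds of rules, each with $0\le j\le q$ premises:

- *Step rule.* If $F_1,\dots,F_j\in K_{t-1}$ and $e_t(F_1\cap\dots\cap F_j)\subseteq F$, then $F\in K_t$.
- *Static rule.* If $F_1,\dots,F_j\in K_t$ and $F_1\cap\dots\cap F_j\subseteq F$, then $F\in K_t$.

The tracker *proves* $(\tau,G)$ if $G$ contains an intersection of at most $q$ facts of $K_T$.

An empty intersection is the whole state space. The tracker is sound, and it uses every valid rule with at most $q$ premises, however hard the rule is to find. For $q=\infty$, only its vocabulary is limited. This case is known in verification as Cartesian predicate abstraction [Ball et al., 2001]. It covers any method that records which cells of some fixed partitions of the state space are possible: the facts are the complements of the cells.

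Translation-based planners also limit the size of their update rules.

**Definition 3.** A *monotone translation* consists of Boolean fluents that stand for facts, a circuit for each step that computes the new fluents from the old ones, and a deduction circuit that may be applied at any time to make further fluents true. The circuits use constants and binary AND and OR gates. Initially, only fluents that stand for the whole state space are true. We require soundness: whenever a set of true fluents makes an output true, the corresponding step rule or static rule is valid. The size is the total number of fluents and gates. The translation *proves* $(\tau,G)$ if a fluent that is true after $\tau$ stands for a subset of $G$.

The 0-approximation [Son and Baral, 2001] and the support and cancellation rules of the translation $K_0$ [Palacios and Geffner, 2009] have this form.

**Theorem 4.** *For every monotone translation of size $N$, there is a binary fact tracker of size at most $N$ that proves every query that the translation proves.*

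*Proof.* Assign to each gate $g$ a fact $F_g$ by reading AND as intersection and OR as union. Thus $s\in F_g$ exactly when the fluents whose facts contain $s$ make $g$ true. If $g$ computes the fluent for $F$ in the circuit of step $e$, soundness gives $e(\{s\})\subseteq F$ for every $s\in F_g$, so $e(F_g)\subseteq F$. In the deduction circuit we get $F_g\subseteq F$ in the same way.

Let $\mathcal F$ contain the facts of all fluents and gates. A true AND gate follows from its two inputs, a true OR gate from one input, and a fluent from the gate that computes it. By induction, whatever is true at time $t\ge1$ stands for a fact in $K_t$. Whatever is true at time 0 stands for the whole state space and can be omitted as a premise. ∎

## 4 Local Facts and Beam Tracking

**Definition 5.** The $q$-ary *$k$-local tracker* is the fact tracker whose facts are all the $I$-local sets with $|I|\le k$. The *$q$-level* of a valid query is the least $k$ for which this tracker proves it.

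The level is at most $m$, since the $m$-local tracker is exact.

To compare local trackers with the algorithms of Bonet and Geffner [2013], we run those algorithms on the decomposition that has all beams of a given size. These beams need not be causally closed, so each is progressed through the logical projection of the step.

**Definition 6.** *Beam tracking* and *CBT of size $w$* keep a $J$-local table $b_J$, initially $S$, for every set $J$ of $\min(w,m)$ objects. At a step $e$, both first replace each $b_J$ by $\Pi_J\,e(b_J)$.

- Beam tracking then repeats $b_J:=\Pi_J(b_J\cap b_{J'})$ until nothing changes. It proves $(\tau,G)$ if some final table is contained in $G$.
- CBT then sets $b_J:=\Pi_J\bigcap_{J'}b_{J'}$. It proves $(\tau,G)$ if the join of the final tables is contained in $G$.

For an execution $\tau$, let $r$ bound the sizes of the scopes of its steps. Let $u\ge1$ bound the number of predecessors of a state under any one of its steps. For steps that never merge states, $u=1$.

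**Theorem 7.** *If $q$ is finite and a query has $q$-level at most $k$, then beam tracking of size $qk+r$ proves it. If a query has $\infty$-level at most $k$, then CBT of size $uk+r$ proves it.*

*Proof.* In both cases we show by induction that, at time $t$, every $I$-local fact $F\in K_t$ with $|I|\le k$ contains every table $b_J$ with $J\supseteq I$. Note that if $J\supseteq\sigma(e)$, then $e(b_J)$ is $J$-local, so $b_J$ is progressed exactly.

For beam tracking, let $F$ be derived from premises local to $I_1,\dots,I_j$. Choose a beam $J$ that includes these sets and $\sigma(e_t)$. For either kind of rule, the induction hypothesis gives $b_J\subseteq F$ at time $t$. For any beam $J'\supseteq I$, consistency gives
$$b_{J'}=\Pi_{J'}(b_{J'}\cap b_J)\subseteq\Pi_{J'}F=F .$$
At the end, a beam that includes the objects of the at most $q$ facts proving $G$ has its table inside $G$.

For CBT, let $C=\bigcap K_{t-1}$ and let $Q$ be the join of the progressed tables. Suppose $s\notin e_t(C)$. Each of the at most $u$ predecessors of $s$ violates a fact of $K_{t-1}$. Choose a beam $J$ that includes $\sigma(e_t)$ and the objects of these facts. Its old table contains no predecessor of $s$, so $s\notin Q$. Hence $Q\subseteq e_t(C)$. Every $F\in K_t$ contains $e_t(C)$, and so $\Pi_JQ\subseteq F$ when $F$ is $I$-local and $J\supseteq I$. The final join is therefore contained in $\bigcap K_T\subseteq G$. ∎

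## 5 Optimality of Local Facts

The main theorem says that if local facts cannot prove a query, then a small family of arbitrary facts can prove it for only a few placements. Throughout, put
$$H=(n+1)^{2m}|S|,\qquad \kappa=4m\Delta\,(T+1)\ln H .$$
For a fixed query, $\kappa=O(\log n)$.

**Theorem 8.** *Suppose that the $q$-ary $k$-local tracker does not prove $(\tau,G)$ in $P$. For every $q$-ary fact tracker of size $N$ on $P^n$, the placements $x$ for which it proves $(\tau^x,G^x)$ have density at most*
$$M\,T\,N\,(\kappa/n)^{k+1},$$
*where $M=2(m+1)^{kq}$ for finite $q$, and $M=2$ for $q=\infty$. The same holds if at each time $t$ the tracker uses a different family $\mathcal F_t$ of at most $N$ facts, provided that it does not depend on $x$.*

The proof is in the next section. The exponent is exact for every query.

**Theorem 9.** *Fix $P$, $q$, and a valid query of $q$-level $\ell$. Let $N(n)$ be the least size of a $q$-ary fact tracker on $P^n$ that proves the query for at least half of the placements. Then*
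$$N(n)=\Omega\big((n/\log n)^{\ell}\big)\quad\text{and}\quad N(n)=O(n^{\ell}).$$

*Proof.* The lower bound is trivial for $\ell=0$, and otherwise follows from Theorem 8 with $k=\ell-1$. For the upper bound, use the $\ell$-local tracker of $P^n$. There are $O(n^\ell)$ sets of at most $\ell$ twins, each with a bounded number of local facts. Replacing every fact $F$ by $F^x$ turns a derivation for $\tau$ into one for $\tau^x$, and preserves locality. ∎

We can now compare trackers on the original problem $P$.

**Definition 10.** A *scheme* for $P$ assigns a tracker to every $P^n$, $n\ge1$. It has *exponent $c$* if these trackers have size $O(n^c)$. It is *stable* if, whenever it proves $(\tau,G)$ in $P$, it proves $(\tau^x,G^x)$ in $P^n$ for all $n$ and $x$.

Stability asks that a conclusion should depend neither on the names of the objects used nor on the presence of unused ones. It constrains only the conclusions. The facts need not be symmetric, and they may be designed separately for each $P^n$.

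**Theorem 11.** *The $q$-ary $k$-local trackers form a stable scheme of exponent $k$. Conversely, let a stable scheme of exponent $c<k+1$ prove a query in $P$.*

1. *If the scheme consists of $q$-ary fact trackers, then the $q$-ary $k$-local tracker proves the query, and so does CBT of size $uk+r$.*
2. *If the scheme consists of monotone translations, then beam tracking of size $2k+r$ proves the query.*

*Proof.* The first sentence follows as in the proof of Theorem 9. For part 1, suppose that the $k$-local tracker fails. Stability and Theorem 8 give $1\le O(n^{c-k-1}\log^{k+1}n)$, which is false for large $n$. The claim about CBT follows from Theorem 7, since the $\infty$-level is at most the $q$-level. For part 2, apply Theorem 4 to each $P^n$. The same argument shows that the 2-level is at most $k$, and Theorem 7 applies again. ∎

A conformant or contingent plan is verified by proving queries along its branches. So every plan that such a scheme verifies is also verified by the corresponding beam algorithm.

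## 6 Proof of the Lower Bound

We show that, after discarding few placements and very few states, every known fact is implied by one table of the local tracker. The argument follows the method of approximations [Razborov, 1985; Alon and Boppana, 1987]. What is specific to tracking is that steps modify the state, so the states that we keep at one time must have their predecessors among those kept before.

For $\Omega\subseteq Y$, define its *interior*
$$\Omega^\circ=\{y: y[x\leftarrow s]\in\Omega\text{ for all } x\in[n]^m,\ s\in S\}.$$
By this definition,
$$y\in\Omega^\circ\text{ and } s\to_e y_x\quad\Longrightarrow\quad y[x\leftarrow s]\in\Omega\ \text{ and }\ y[x\leftarrow s]\to_{e^x}y. \tag{1}$$

**Lemma 12.** *Let $\Omega_0=Y$. For $t=1,\dots,T$, let $\Omega_t$ be obtained from $\Omega_{t-1}^\circ$ by deleting a set of density at most $H^{-T}$. Then for every placement $x$ and every $s\in S$, some $y\in\Omega_T$ has $y_x=s$.*

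*Proof.* Let $\epsilon_t$ be the density of $Y\setminus\Omega_t$. For fixed $x$, each state can be obtained from exactly $|S|$ states by overwriting the copies selected by $x$. So $Y\setminus\Omega_{t-1}^\circ$ has density at most $n^m|S|\epsilon_{t-1}\le H\epsilon_{t-1}$. Hence
$$\epsilon_T\le H^{-T}(1+H+\dots+H^{T-1})\le 2/H<1/|S| .$$
The set $\{y:y_x=s\}$ has density $1/|S|$, so it meets $\Omega_T$. ∎

We use Janson's inequality [Janson et al., 2000, Theorem 2.14] in the following form. Let a random subset of a finite set contain each element independently, and let $E_i$ be the event that it includes a given set $Q_i$. Put $\mu=\sum_i\Pr[E_i]$. Let $\Lambda=\sum\Pr[E_i\wedge E_j]$, summed over ordered pairs with $Q_i\cap Q_j\neq\emptyset$, including $i=j$. Then the probability that no $E_i$ holds is at most $\exp(-\mu^2/(2\Lambda))$.

The next lemma is a version of the full range lemma of Lovett et al. [2022], proved through Janson's inequality as in [Rossman, 2014]. For $X\subseteq[n]^m$, let $X_a$ be the set of placements in $X$ that extend $a$.

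**Lemma 13.** *Let $k<m$ and $\kappa<n$, and let $X\subseteq[n]^m$ have density greater than $(\kappa/n)^{k+1}$. There is a partial placement $a\in[n]^I$, with $|I|\le k$ and $X_a\ne\emptyset$, such that all $y\in Y$ outside a set of density at most $|S|H^{-(T+1)}$ satisfy:*
$$\text{every } s\in S \text{ with } s_I=y_a \text{ equals } y_x \text{ for some } x\in X_a. \tag{2}$$

*Proof.* Choose $a\in[n]^I$ with $|I|$ as large as possible subject to $|X_a|\ge\kappa^{-|I|}|X|$. The empty partial placement qualifies. As $|X_a|\le n^{m-|I|}$, the density of $X$ is at most $(\kappa/n)^{|I|}$, and so $|I|\le k$. By maximality, for every non-empty $J\subseteq[m]\setminus I$, at most $\kappa^{-|J|}|X_a|$ members of $X_a$ take any given values on $J$.

Fix $s\in S$ and draw $y$ uniformly. Call a variable $(v,c)$ of $P^n$ *correct* if its value in $y$ is the value of $v$ in $s$. Variables are correct independently. For $x\in X_a$, let $Q_x$ consist of the copies selected by $x$ of the variables outside $V(I)$. Let $E_x$ be the event that all of them are correct. These events have a common probability $p$, so $\mu=p|X_a|$.

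Suppose that, outside $I$, the placements $x,x'\in X_a$ agree exactly on $J$. Every member of $Q_x\cap Q_{x'}$ is a copy of a variable with an argument in $J$. So the two sets are disjoint if $J=\emptyset$, and in general $\Pr[E_x\wedge E_{x'}]\le p^2\Delta^{|J|}$. Since $m\Delta\le\kappa$,
$$\Lambda\le\mu^2\sum_{J\neq\emptyset}(\Delta/\kappa)^{|J|}\le\mu^2\big((1+\Delta/\kappa)^m-1\big)\le 2\mu^2m\Delta/\kappa .$$
The probability that no $E_x$ holds is thus at most $\exp(-\kappa/(4m\Delta))=H^{-(T+1)}$. If $E_x$ holds and $s_I=y_a$, then $y_x=s$. A union bound over $s$ completes the proof. ∎

Now run the $q$-ary $k$-local tracker on $\tau$ in $P$. For $|I|\le k$, let $B_t(I)$ be the intersection of the $I$-local facts known at time $t$. Thus $B_0(I)=S$. For $t\ge1$, the fact $B_t(I)$ is itself known, because $q\ge2$.

For finite $q$, a *list* is a $q$-tuple of subsets of $[m]$, each of size at most $k$. For $q=\infty$ there is just one list, which contains all these subsets. In both cases there are at most $M/2$ lists.

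**Lemma 14.** *For $t\ge1$, $|I|\le k$, and every list $L$,*
$$B_t(I)\subseteq\Pi_I\bigcap_{J\in L}B_t(J)\qquad\text{and}\qquad B_t(I)\subseteq\Pi_I\,e_t\Big(\bigcap_{J\in L}B_{t-1}(J)\Big).$$

*Proof.* Both right-hand sides are $I$-local. The first is known at time $t$ by a static rule, and the second by a step rule. ∎

*Proof of Theorem 8.* If $k\ge m$, the local tracker is exact. The query is then not valid, and no sound tracker proves it. If $\kappa\ge n$ or $N>n^{k+1}$, the bound is at least 1. So assume $k<m$, $\kappa<n$ and $N\le n^m$. Let $K_t^x\subseteq\mathcal F_t$ be the facts that the given tracker knows at time $t$ on $\tau^x$.

A partial placement $a\in[n]^I$ with $|I|\le k$ is a *$t$-certificate for $F$ on $\Omega$* if
$$y\in\Omega\ \text{ and }\ y_a\in B_t(I)\quad\Longrightarrow\quad y\in F .$$
The condition $y_a\in B_t(I)$ makes sense because $B_t(I)$ is $I$-local. A certificate remains one when $\Omega$ shrinks.

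We construct sets $\Omega_t$ as in Lemma 12, and sets $Z_t$ of placements of density at most $MtN(\kappa/n)^{k+1}$, with this property:

> $(*)$ For $x\notin Z_t$, every $F\in K_t^x$ has a $t$-certificate on $\Omega_t$ that is a restriction of $x$.

For $t=0$, take $\Omega_0=Y$ and $Z_0=\emptyset$. For $t\ge1$, start with $\Omega=\Omega_{t-1}^\circ$ and shrink it as follows.

*Defects.* A *type* consists of a kind of rule (static or step) and a list $L$. There are at most $M$ types. Given $F\in\mathcal F_t$ and a type, call $x$ *defective* if both of the following hold:

- No restriction of $x$ is a $t$-certificate for $F$ on $\Omega$.
- $F$ follows by a valid rule of the given kind from premises that each have a certificate $x|_J$ with $J\in L$. For a static rule, these are $t$-certificates on $\Omega$. For a step rule, which uses $e_t^x$, they are $(t-1)$-certificates on $\Omega_{t-1}$.

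*Repairs.* Suppose that, for some $F$ and some type, the set $X$ of defective placements has density greater than $(\kappa/n)^{k+1}$. Take $a\in[n]^I$ from Lemma 13, and delete from $\Omega$ the states that violate (2). We claim that $a$ is a $t$-certificate for $F$ on the remaining set. Let $y$ be a remaining state with $y_a\in B_t(I)$.

If the type is static, Lemma 14 gives a state $s$ with $s_I=y_a$ and $s\in B_t(J)$ for all $J\in L$. By (2), $y_x=s$ for some $x\in X_a$. Consider the rule that makes $x$ defective. Its certificates show that $y$ belongs to each of its premises. Hence $y\in F$.

If the type is a step type, Lemma 14 gives a transition $s\to_{e_t}s'$ with $s'_I=y_a$ and $s\in B_{t-1}(J)$ for all $J\in L$. By (2), $y_x=s'$ for some $x\in X_a$. By (1), the state $y[x\leftarrow s]$ is in $\Omega_{t-1}$ and has $y$ as a successor under $e_t^x$. The certificates show that $y[x\leftarrow s]$ belongs to each premise of the rule that makes $x$ defective. Hence $y\in F$ again, and the claim holds.

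*Termination.* Before the repair, $a$ was not a certificate for $F$, since $X_a$ contains a defective placement. Each repair thus certifies a new pair $(F,a)$, and there are at most $N(n+1)^m\le(n+1)^{2m}$ pairs. The repairs therefore stop, having deleted a total density of at most
$$(n+1)^{2m}|S|H^{-(T+1)}=H^{-T}.$$
Let $\Omega_t$ be the final set. Let $Z_t$ consist of $Z_{t-1}$ and all placements that are now defective for some fact and type. This adds density at most $MN(\kappa/n)^{k+1}$.

Property $(*)$ follows by induction on the derivation of $F\in K_t^x$. The premises of the last rule have certificates that are restrictions of $x$, and the domains of these certificates fit in one list. As $x$ is not defective, $F$ has such a certificate too.

*Conclusion.* Suppose that $x\notin Z_T$ and $F_1\cap\dots\cap F_j\subseteq G^x$, with $j\le q$ and all $F_l\in K_T^x$. Let $x|_{I_l}$ be the certificate for $F_l$, and take any $s\in\bigcap_l B_T(I_l)$. By Lemma 12, some $y\in\Omega_T$ has $y_x=s$. This $y$ belongs to every $F_l$, so $s\in G$. Thus $\bigcap_lB_T(I_l)\subseteq G$, and the local tracker proves the query, contrary to the hypothesis. All placements for which the given tracker succeeds therefore lie in $Z_T$. ∎

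## 7 Beyond Facts: Linear Features

A space of $N$ features can express exponentially many equations, and any system of them is described by at most $N^2$ coefficients. This is the idea behind affine and polynomial invariants of programs [Karr, 1976; Müller-Olm and Seidl, 2004]. We allow the features to be arbitrary functions.

**Definition 15.** A *linear tracker* over a field $\mathbb F$ is given by a vector space $\Phi$ of functions from states to $\mathbb F$ that contains the constants. Its size is $\dim\Phi$. It starts with the set $A_0$ of all states. At time $t$ it computes
$$W_t=\{f\in\Phi: f\text{ vanishes on }e_t(A_{t-1})\},$$
and lets $A_t$ be the set of common zeros of $W_t$. It *proves* $(\tau,G)$ if $A_T\subseteq G$.

A fact tracker of size $N$ is subsumed by a linear tracker of size at most $N+1$: take the span of the constants and the indicator functions of its facts.

A problem is *Boolean* if its variables are $X_1,\dots,X_m$, with domain $\{0,1\}$ and $\arg(X_i)=\{i\}$. The *degree-$k$ tracker* for a Boolean problem takes as $\Phi$ the polynomials of degree at most $k$.

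**Theorem 16.** *Let $P$ be Boolean, and let all trackers be over the same field.*

1. *If the degree-$k$ tracker does not prove $(\tau,G)$ in $P$, then every linear tracker of size $N$ on $P^n$ proves $(\tau^x,G^x)$ for a set of placements of density at most $2TN(\kappa/n)^{k+1}$.*
2. *The degree-$k$ trackers form a stable scheme of exponent $k$. In $P$, this scheme proves every query that is proved by any stable scheme of linear trackers of exponent $c<k+1$.*

The proof multiplies the equations of the tracker by a dual polynomial, in the spirit of Aspnes et al. [1994], and then averages over random grids, as in the sampling lemma of Gärtner and Welzl [2001]. The duality is standard.

**Lemma 17.** *Let $k<m$, $R\subseteq\{0,1\}^m$ and $\alpha\notin R$. Suppose that every polynomial of degree at most $k$ that vanishes on $R$ vanishes at $\alpha$. Then some polynomial $\psi$ of degree at most $m-k-1$ is non-zero at $\alpha$ and vanishes outside $R\cup\{\alpha\}$.*

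*Proof.* On polynomials of degree at most $k$, evaluation at $\alpha$ is a linear combination of evaluations at points of $R$. So there is a function $\gamma$, supported on $R\cup\{\alpha\}$, with $\gamma(\alpha)=1$ and $\sum_s\gamma(s)p(s)=0$ for all such polynomials $p$.

Put $\psi(s)=(-1)^{s_1+\dots+s_m}\gamma(s)$. By Möbius inversion, the coefficient of $\prod_{i\in J}X_i$ in the multilinear form of $\psi$ is
$$(-1)^{|J|}\sum_s\gamma(s)\prod_{i\notin J}(1-s_i).$$
This is zero whenever $m-|J|\le k$. ∎

*Proof of Theorem 16.* We start with part 1. As before, we may assume $k<m$. Let $C_t$ be the sets of states kept by the degree-$k$ tracker on $\tau$. Let $A_t^x$ and $W_t^x$ be the sets and spaces of the given tracker on $\tau^x$. We construct sets $\Omega_t$ as in Lemma 12, and sets $Z_t$ of density at most $2tN(\kappa/n)^{k+1}$, such that
$$x\notin Z_t,\quad y\in\Omega_t,\quad y_x\in C_t\quad\Longrightarrow\quad y\in A_t^x. \tag{3}$$
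This suffices. Indeed, take $s\in C_T\setminus G$. For $x\notin Z_T$, Lemma 12 gives $y\in\Omega_T$ with $y_x=s$, and then $y\in A_T^x\setminus G^x$.

Take $\Omega_0=Y$ and $Z_0=\emptyset$. For $t\ge1$, put $R=e_t(C_{t-1})$. Let $W^x=W_t^x$ for $x\notin Z_{t-1}$, and let $W^x=\{0\}$ otherwise. By (1), and by (3) at time $t-1$, for every $x$:
$$\text{each } f\in W^x \text{ vanishes at all } y\in\Omega_{t-1}^\circ \text{ with } y_x\in R. \tag{4}$$

Say that $x$ *loses* $y$ if $y\in\Omega_{t-1}^\circ$, $y_x\in C_t$, and $f(y)\neq0$ for some $f\in W^x$. We must show that most placements lose very few states.

Write $y(i,j)$ for the value of twin $(i,j)$ in $y$. A *grid* is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_m$ of subsets of $[n]$. Call $x\in\Gamma$ *exposed* in $\Gamma$ if it loses some $y$ such that
$$y(i,j)\neq y(i,x_i)\quad\text{for all } i \text{ and all } j\in\Gamma_i\setminus\{x_i\}. \tag{5}$$

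*Few placements are exposed.* We claim that the number of exposed placements in $\Gamma$ is at most
$$N\sum_{|J|=m-k-1}\ \prod_{i\in J}|\Gamma_i|. \tag{6}$$
For each exposed $x$, choose a witness $y^{(x)}$ and a function $f_x\in W^x$ with $f_x(y^{(x)})\ne0$. The state $\alpha_x=(y^{(x)})_x$ lies in $C_t$, and by (4) it is not in $R$. Let $\psi_x$ be the polynomial that Lemma 17 gives for $\alpha_x$. Define a square matrix, indexed by the exposed placements, by
$$D[x,x']=f_{x'}(y^{(x)})\cdot\psi_x\big((y^{(x)})_{x'}\big).$$
Its diagonal entries are non-zero. If $x'\neq x$, then $(y^{(x)})_{x'}\ne\alpha_x$ by (5). If this state is in $R$, the first factor vanishes by (4), and otherwise the second factor vanishes. So $D$ is diagonal and has full rank.

To bound the rank, let $\lambda_1(x'),\dots,\lambda_N(x')$ be the coordinates of $f_{x'}$ in a basis of $\Phi$. In any row, the first factor is a linear combination of the functions $\lambda_l$. The second factor is a sum of terms that each depend on at most $m-k-1$ coordinates of $x'$. So every row lies in the span of the functions
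$$x'\mapsto\lambda_l(x')\cdot[\,x'|_J=a\,],\qquad l\le N,\quad |J|=m-k-1,\quad a\in\prod_{i\in J}\Gamma_i .$$
Their number is (6), which proves the claim.

*Averaging.* Put $h=\lceil(T+1)\log_2H\rceil$ and $\rho=1/(2h)$. As $\Delta=2$, we have $2hm\le\kappa$. Form a random grid by putting each $j$ in each $\Gamma_i$ independently with probability $\rho$. Let $\pi(x)$ be the probability that $x$ is exposed, given $x\in\Gamma$. Taking expectations in (6) gives
$$\rho^m\sum_x\pi(x)\le N\binom m{k+1}(\rho n)^{m-k-1}.$$
The average of $\pi$ is therefore at most $N(2hm/n)^{k+1}\le N(\kappa/n)^{k+1}$. Let $Z_t$ consist of $Z_{t-1}$ and all $x$ with $\pi(x)>1/2$. By Markov's inequality, this adds density at most $2N(\kappa/n)^{k+1}$.

*Amplification.* Fix $x\notin Z_t$. Draw $h$ independent random grids, each conditioned to contain $x$. Each twin $(i,j)$ with $j\neq x_i$ is used by at least one of them with probability at most $h\rho=1/2$, independently of the other twins. For a uniform $y$, the events $y(i,j)\ne y(i,x_i)$ for these twins are independent and have probability $1/2$. We can therefore couple $y$ with the grids so that (5) holds for all $h$ of them.

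Under this coupling, if $x$ loses $y$, then $x$ is exposed in all $h$ grids. So the states that $x$ loses have density at most $\pi(x)^h\le H^{-(T+1)}$.

Obtain $\Omega_t$ from $\Omega_{t-1}^\circ$ by deleting every state lost by some $x\notin Z_t$. The deleted density is at most $n^mH^{-(T+1)}\le H^{-T}$, and (3) holds at time $t$. This proves part 1.

For part 2, the polynomials of degree at most $k$ on $P^n$ form a space of dimension $O(n^k)$. If $p$ is such a polynomial on $P$, then $y\mapsto p(y_x)$ is one on $P^n$. By induction on $t$, the degree-$k$ tracker on $\tau^x$ keeps only states $y$ with $y_x\in C_t$, so the scheme is stable. The last claim follows from part 1 by letting $n$ grow, as in Theorem 11. ∎

## 8 Extension: Adaptive Clauses

Some trackers keep a CNF formula whose clauses are generated during the execution [Amir and Russell, 2003]. On $P^n$, they can see which twins are in use. The lower bound reaches them too if the placement is hidden.

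Let $\hat P^n$ be the problem with states $(x,y)$, where $x$ is held in $m$ static, initially unknown variables with domain $[n]$. For each step $e$ of $P$, it has a step $\hat e$ that acts on $y$ as $e^x$.

**Theorem 18.** *Let $(\tau,G)$ have $\infty$-level greater than $k$. Let $\varphi_0=\mathit{true},\varphi_1,\dots,\varphi_T$ be CNF formulas over the variables of $\hat P^n$, each with at most $N$ clauses. Suppose that every $\hat e_t$-successor of a model of $\varphi_{t-1}$ is a model of $\varphi_t$, and that $\varphi_T$ entails $y_x\in G$. Then $N\ge(n/\kappa)^{k+1}/(2T)$.*

*Proof.* Each clause is the disjunction of a part about $x$ and a part about $y$. Let $\mathcal F_t$ consist of the $y$-parts of the clauses of $\varphi_t$. For fixed $x$, the formula $\varphi_t$ reduces to the conjunction of the $y$-parts whose $x$-parts are false. By induction on $t$, the $\infty$-ary tracker with the families $\mathcal F_t$ knows all of these on $\tau^x$. It thus proves $(\tau^x,G^x)$ for every $x$, and Theorem 8 applies. ∎

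The formulas may even be chosen with advance knowledge of the whole execution.

## 9 Examples

The three examples are Boolean, and in each of them $G=\emptyset$.

**Shell game.** The variable $X_i$ says whether there is a pea under cup $i$. The execution observes $X_1=1$. For $j=2,\dots,m$, it then either swaps $X_1$ and $X_j$ or does nothing, non-deterministically. Finally it observes $X_i=0$ for each $i$. The execution has $2m$ steps and is impossible.

After the swaps, the belief contains every state except the all-zero one. No true fact about fewer than $m$ cups excludes that state, and neither does any true equation of degree below $m$. The state then survives the last observations, so the level and the required degree are both $m$. In particular, the hierarchies in Theorems 11 and 16 are strict.

For $n=m^5$ we have $\kappa=O(m^3\log m)$. Any fact tracker or linear tracker of size $m^m$ thus succeeds on at most an $m^{-m+o(m)}$ fraction of the placements. Yet the unrolled formula, with each step encoded by its prime implicates, is refuted by unit propagation backwards in time. The difficulty comes entirely from tracking forwards.

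**Parity.** The execution observes $X_1=0$ and performs $X_1:=X_1\oplus X_j$ for $j=2,\dots,m$. It then observes $X_1=1$, and $X_j=0$ for every $j>1$. After the additions, the belief is the set of states of even parity. All its proper projections are full, so the level is $m$.

On $P$ itself, the literals and the $m$ equations $X_1=X_2\oplus\dots\oplus X_j$ give an $\infty$-ary tracker of size $O(m)$ that proves the query. So stability cannot be dropped from Theorem 11. All beliefs of the execution are affine, so the degree-1 tracker over $\mathbb F_2$ proves the query too. Stable linear trackers can therefore be much smaller than stable fact trackers.

**Shuffle.** The dependence of $\kappa$ on $T$ cannot be removed. Fix $m=2k$ with $k\ge2$. A *round* observes $X_i=0$ for each $i$, sets $X_1,\dots,X_k$ to 1 one at a time, and then non-deterministically swaps or keeps each pair $X_i,X_j$ with $i\le k<j$. From the all-zero state, a round can reach every state with $k$ ones. A fact about $k$ objects that holds in all these states is trivial. So the $k$-local tracker begins every round knowing nothing, and it never detects that a sequence of rounds is impossible.

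On $P^n$, consider the $O(n)$ facts "twin $(i,j)$ is 0" and "at least $w$ variables are 1", for $w\le mn+1$. Setting a variable known to be 0 raises the known lower bound by one, and observations and swaps preserve it. After $2n+1$ rounds, the bound exceeds $mn$. A binary tracker of linear size thus detects the impossibility for every placement, on an execution of length $O(n)$. This does not affect Theorems 9 and 11, where the execution is fixed as $n$ grows.

## 10 Summary

Among stable trackers whose facts are fixed in advance, projections on $k$ objects are the best vocabulary with exponent below $k+1$. Beam tracking over all beams of bounded size subsumes every stable monotone translation of polynomial size, and CBT plays the same role when inference is unrestricted. In Boolean problems, allowing linear equations among features changes the optimum from projections to low-degree polynomials. No complexity assumption is used.

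The results also show what a stronger tracker of the same size must do. It must exploit knowledge about the unused objects, give up stability in some other way, or leave the two models, for instance by keeping the history as regression does [Brafman and Shani, 2014]. We have not settled whether Theorem 16 extends to multi-valued variables, or whether probabilistic beam tracking [Bonet and Geffner, 2016] is optimal in a similar sense.
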